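# A Short Analysis of the Indistinguishability Query

Claude

*Autonomous unpublished manuscript*

***Abstract*—The indistinguishability query asks for every tuple whose utility is within a factor $1+\epsilon$ of the best, where the utility function is linear and unknown. Lall showed that his Squeeze-u algorithm approximates this query in $d$ dimensions to within $O(d/s^{(q-1)/(d-1)})$, using $q$ questions of $s$ tuples each. We prove this theorem from one identity and one inequality. The resulting bound is smaller than the original one, is attained, and also holds for a linear-time pruning rule that had been proposed as a heuristic. We also give short proofs of Lall's two other theorems, on real tuples and on user error.**

***Index Terms*—multi-criteria decision-making, user interaction, preference elicitation**

## I. Introduction

A database can help a user choose among many options only if it learns something about her preferences. Suppose that Alice is looking for an apartment and cares about space and daylight. She cannot say how she weighs one against the other, but she can point to her favorite among a few listings. After doing so several times, she wants a shortlist that contains every nearly best apartment and nothing much worse.

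Lall [1] formalized this task as the indistinguishability query. His main result [1, Theorem 2] is an error bound for the Squeeze-u algorithm. The algorithm confines Alice's weight vector $u$ to a box $L\le u\le H$ and discards the tuples that lose by a factor of more than $1+\epsilon$ throughout the box.

The original proof first establishes a lemma on the box by expanding two inequalities between sums. It then chooses, for each returned tuple, a vector $v$ in the box that accounts for its survival. A five-line estimate passes from $u$ to $v$ and back, paying for the width of the box twice.

We keep the box invariant, but read it off a single identity. We remove the auxiliary vector and both perturbation estimates by evaluating the best tuple at the corner $L$ and the returned tuple at the corner $H$. The two errors, $u-L$ and $H-u$, add up to $H-L$, so the width is paid for once.

**Contributions:** Our theorems are numbered as in [1], and we use no result of that paper.

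- We give a short proof of the main theorem, which improves its factor $(2+\epsilon)d$ to the exact value $(1+\epsilon)(d-1)$. The same proof covers the linear-time heuristic of [1].
- We show that the constant hidden in the main theorem must depend on $s$, and that changing the last few questions removes this dependence.
- We prove the impossibility result for real tuples with a smallest possible database.
- We prove the bound under user error without series expansions or neglected terms.

**Organization:** Section II reviews earlier work. Section III gives the definitions and the impossibility result. Section IV proves the main theorem and records small repairs that the pseudocode of [1] needs. Section V treats user error, and Section VI concludes.

## II. Related Work

**The indistinguishability query.** The problem, both algorithms analyzed here, the invariant $L\le u\le H$, and the linear-time pruning rule are due to Lall [1]. That rule is what suggests looking at the two corners. We know of no proofs of his theorems other than the original ones.

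**Interactive methods.** Squeeze-u adapts the way Nanongkai, Lall, Das Sarma, and Makino [2] narrow down weights with artificial tuples. Xie, Wong, and Lall [3] work with real tuples. Both papers seek one good tuple rather than all of them. Wei, Liu, and Xu [4] prove geometric convergence for a different coordinate-wise method based on pairwise comparisons.

**Eliciting valuations.** Bracketing a valuation by the point at which a buyer stops accepting rising prices is a standard idea in experimental economics [5], [6]. Our identity (1) says that a Squeeze-u question is such a price list. The averaging in Proposition 2 is an analogue of the practice of paying a subject for one randomly selected decision [7].

## III. Definitions

The database is a set $D\subset[0,1]^d$ of $n\ge1$ tuples, where $d\ge2$. The user values a tuple $p$ at $u\cdot p$. As in [1], the unknown vector $u$ is nonnegative and is scaled so that $\max_i u_i=1$. Let $p^*$ be a tuple of largest utility in $D$. We write $e_1,\dots,e_d$ for the unit vectors and compare vectors coordinatewise.

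**Definition 1.** *Fix $\epsilon>0$. The gap of a tuple $p$ is*
$$\operatorname{gap}(p)=u\cdot p^*-(1+\epsilon)\,u\cdot p .$$
*The indistinguishability query asks for $\mathcal I=\{p\in D:\operatorname{gap}(p)\le0\}$.*

**Definition 2.** *For $\alpha\ge0$, a set $S\subseteq D$ is an $\alpha$-approximation of $\mathcal I$ if $\mathcal I\subseteq S$ and every tuple in $S$ has gap at most $\alpha$.*

These are equivalent to Definitions 1–3 of [1]. A tuple in $S\setminus\mathcal I$ is a *false positive*.

### A. User Interaction

A question displays at most $s$ tuples, where $s\ge2$. The user selects one of largest utility, breaking ties arbitrarily. A displayed tuple is *real* if it belongs to $D$ and *artificial* otherwise.

### B. Impossibility Result for Real Points

**Theorem 1.** *For every integer $f\ge1$ and every $\epsilon>0$, there is a database of $f+1$ tuples on which any algorithm that displays only real tuples and always returns all of $\mathcal I$ returns $f$ false positives for some user.*

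*Proof.* Let $D$ consist of $(1,0)$ and $f$ distinct tuples $(0,y)$ with $\frac1{1+\epsilon}\le y<1$. All users $u=(1,\eta)$ with $0<\eta\le1$ rank $D$ in the same strict order, so they give the same answers and receive the same output. For $\eta=1$ we have $\mathcal I=D$, so this output is $D$. For $\eta\le\frac1{1+\epsilon}$ we have $\mathcal I=\{(1,0)\}$. □

Fixing the random bits shows that this also holds for randomized algorithms. The database cannot be smaller, because $p^*$ is never a false positive.

### C. User Error

A user with error $\delta$ may select any displayed tuple $p$ such that $(1+\delta)\,u\cdot p\ge u\cdot p'$ for every displayed $p'$. We take $\delta=0$ until Section V.

## IV. Algorithms with Artificial Tuples (No Error)

Algorithm 1 finds the heaviest attribute and then measures the others against it. Section IV-C compares it with the pseudocode printed in [1].

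---

**Algorithm 1** Squeeze-u [1]

1. Starting with $e_1$ as the winner, repeatedly display the current winner with the next $s-1$ unit vectors (or all that remain). This takes $t=\lceil\frac{d-1}{s-1}\rceil$ questions. Let $e_{i^*}$ be the final winner.
2. Set $L=e_{i^*}$ and $H=(1,\dots,1)$.
3. Until the user stops, take the next attribute $i\ne i^*$ in cyclic order. Let $\chi_k=L_i+k(H_i-L_i)/s$ for $0\le k\le s$, and display
$$p_k=\frac1s\Big(k\,e_i+\sum_{l=k}^{s-1}\chi_l\,e_{i^*}\Big),\qquad 1\le k\le s.$$
If the user selects $p_c$, set $[L_i,H_i]=[\chi_{c-1},\chi_c]$.
4. Discard each $p\in D$ for which some $x\in D$ satisfies $v\cdot x>(1+\epsilon)\,v\cdot p$ for all $v$ with $L\le v\le H$. Return the remaining tuples.

---

A *sweep* is one pass of Step 3 through the $d-1$ attributes. We write the total number of questions as
$$q=t+m(d-1)+r,\qquad 0\le r<d-1,$$
so that $m$ is the number of complete sweeps.

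**Theorem 2.** *After $q$ questions, Algorithm 1 returns an $\alpha$-approximation of $\mathcal I$, where*
$$\alpha=(1+\epsilon)\|H-L\|_1\;\le\;\frac{(1+\epsilon)(d-1)}{s^m}\;\le\;2(1+\epsilon)\,s^{r/(d-1)}\cdot\frac{d}{s^{(q-1)/(d-1)}}.$$

*Proof.* Step 1 finds a largest weight, so $u_{i^*}=1$ and $L\le u\le H$ after Step 2. In Step 3,
$$u\cdot(p_{k+1}-p_k)=(u_i-\chi_k)/s\qquad(1\le k<s).\tag{1}$$
The selected tuple $p_c$ is at least as good as its neighbors, so $\chi_{c-1}\le u_i\le\chi_c$. (If a neighbor is missing, the bound is $\chi_0=L_i$ or $\chi_s=H_i$, which we already had.) Thus $L\le u\le H$ throughout.

Taking $v=u$ in Step 4 shows that no tuple of $\mathcal I$ is discarded. A returned tuple $p$ satisfies
$$L\cdot p^*\le(1+\epsilon)\,H\cdot p,\tag{2}$$
since otherwise $x=p^*$ would eliminate it. Because $p,p^*\in[0,1]^d$, it follows that
$$\operatorname{gap}(p)\le(u-L)\cdot p^*+(1+\epsilon)(H-u)\cdot p\le(1+\epsilon)\|H-L\|_1.\tag{3}$$

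Finally, each of the $d-1$ unit intervals has shrunk by a factor of $s$ at least $m$ times. The last inequality of the theorem follows from $s^{(t-1)/(d-1)}\le s^{1/(s-1)}\le2$. □

Since $s^{r/(d-1)}<s$, this is the $O(d/s^{(q-1)/(d-1)})$ guarantee of [1, Theorem 2], with a constant independent of $d$, $q$, and the database. At the end of a sweep the constant is $2(1+\epsilon)$. The proof in [1] yields $(2+\epsilon)d/s^m$ and treats $m$ as approximately $(q-1)/(d-1)$, so our bound is smaller for every choice of parameters.

**Example:** For $d=3$, $s=5$, $\epsilon=0.1$, and $q=7$, we get $\alpha=0.0176$. The bound in [1] is $0.0504$.

### A. Running Time

Step 4 compares all pairs of tuples. For speed, Lall proposes the heuristic of keeping $p$ exactly when
$$(1+\epsilon)\,H\cdot p\ge\max_{x\in D}L\cdot x,$$
which takes $O(nd)$ time in total. This rule keeps every $p\in\mathcal I$, because for all $x\in D$,
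$$(1+\epsilon)H\cdot p\ge(1+\epsilon)u\cdot p\ge u\cdot x\ge L\cdot x.$$
Every tuple it keeps satisfies (2), and hence (3). So Theorem 2 holds unchanged for the faster rule.

### B. Tightness

The quantity $W=\|H-L\|_1=(d-1-r+r/s)/s^m$ does not depend on the user's answers. It determines the worst case exactly.

**Proposition 1.** *Whenever $(1+\epsilon)W\le1$, there are a database and a user for which Algorithm 1 returns a tuple of gap $(1+\epsilon)W$.*

*Proof.* Let $u=e_1$ and $D=\{e_1,p\}$, where $p=(\frac1{1+\epsilon}-W,1,\dots,1)$. Then $i^*=1$, and $L\le u$ forces $L=e_1$. Hence $\sum_{i\ge2}H_i=W$ and $(1+\epsilon)H\cdot p=1=H\cdot e_1$, so $p$ is returned. Its gap is $(1+\epsilon)W$. □

For $d=3$, $q=4$, and $s\ge3$, we have $W>1/s$, whereas $d/s^{(q-1)/(d-1)}=3/s^{3/2}$. No analysis of Squeeze-u can therefore make the hidden constant independent of $s$. The loss comes from the unfinished sweep, and it can be avoided if $q$ is known in advance.

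**Proposition 2.** *Given $q$, the last $r$ questions of Algorithm 1 can be changed so that it returns an $8(1+\epsilon)\,d/s^{(q-1)/(d-1)}$-approximation.*

*Proof.* Let $b=\lfloor\log_2s\rfloor$. Go through the attributes $i\ne i^*$ cyclically to form a list of length $rb$, and cut it into $r$ blocks of length $b$. Each block gives one question, as follows. For each attribute $i$ occurring $b_i\ge1$ times in the block, form the menu of Step 3 with $2^{b_i}$ in place of $s$. Display the $2^b\le s$ averages obtained by taking one tuple from each menu.

By linearity, a best average uses a best tuple from every menu, and its $i$th coordinate identifies the tuple used for attribute $i$. By (1), we may shrink that attribute's interval by the factor $2^{b_i}$. Over all blocks, each interval is halved at least $\lfloor\frac{rb}{d-1}\rfloor\ge\frac{r\log_2s}{d-1}-2$ times. Thus $\|H-L\|_1\le4(d-1)s^{-m-r/(d-1)}\le8d/s^{(q-1)/(d-1)}$, and (3) applies. □

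### C. Relation to the Printed Pseudocode

**Finding the largest weight.** The proof in [1] relies, as ours does, on the first phase finding a largest $u_i$. The printed version of that phase has two slips. Its loop test $i<d$ can skip the last attribute. Its tuples also rank attributes by $u_iR_i$, where $R_i$ is the range of attribute $i$ in $D$, which agrees with the intended ranking when the ranges are equal and positive. Our Step 1 examines every attribute and uses unit vectors, which are also the tuples used in Algorithm 3 of [1].

Some such repair is necessary. For $D=\{(1,0),(0,\frac12)\}$, $u=(\frac23,1)$, and $\epsilon=\frac12$, the printed version takes $i^*=1$ and then discards $(0,\frac12)\in\mathcal I$.

**Preprocessing.** The printed version begins by deleting each $p$ for which $(1+\epsilon)p$ is dominated by another tuple. Such a $p$ has positive gap, provided that domination is taken to be strict in every coordinate when zero weights are allowed. The deletion then changes neither $p^*$ nor $\mathcal I$, so our guarantees hold with or without it.

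## V. User Error

Lall's Squeeze-u2 [1, Algorithm 3] makes two changes to Algorithm 1. Step 2 sets $H_i=B:=(1+\delta)^t$ for $i\ne i^*$. After the user selects $p_c$, Step 3 retains those $x\in[L_i,H_i]$ for which
$$\chi_{c-1}-\delta g(x)\le x\le\chi_c+\delta g(x),\qquad\text{where } g(x)=cx+\sum_{l=c}^{s-1}\chi_l.\tag{4}$$
Solving (4) for $x$ gives the update formulas of [1]. The upper formula presupposes $c\delta<1$; otherwise the upper constraint in (4) holds automatically. The analysis is shorter if (4) is left unsolved.

**Theorem 3.** *Let $\delta>0$ and $\rho=1/s+2\delta s$. After $m$ sweeps, Squeeze-u2 returns an $\alpha$-approximation of $\mathcal I$, where*
$$\alpha=\begin{cases}(1+\epsilon)(d-1)(8\delta s+B\rho^m)&\text{if }\delta s\le1/8,\\ 8d\delta s&\text{otherwise.}\end{cases}$$
*In the first case $\rho\le3/4$, so in both cases $\alpha\le9(1+\epsilon)d\delta s=O(d\delta s)$ once $m\ge\log_{4/3}\frac{B}{\delta s}$.*

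*Proof.* Each question of Step 1 loses a factor of at most $1+\delta$, so $u_{i^*}\ge1/B$. Hence $v=u/u_{i^*}$ lies in the initial box. Identity (1) holds for $v$, and no neighbor of $p_c$ exceeds it in value by more than $\delta\,v\cdot p_c=\delta g(v_i)/s$. So $x=v_i$ satisfies (4), with missing neighbors handled as before, and $v$ stays in the box.

Step 4 is unaffected by scaling the box. The second paragraph of the proof of Theorem 2 therefore applies to $u_{i^*}L\le u\le u_{i^*}H$. All of $\mathcal I$ is returned, and every returned tuple has gap at most $(1+\epsilon)\,u_{i^*}\|H-L\|_1$.

If $\delta s>1/8$, we are done, since every gap is at most $d$. Otherwise, let $w=H_i-L_i$. As $g(x)$ is a sum of $s$ numbers in $[L_i,H_i]$, it is at most $s(v_i+w)$. By (4), a question about attribute $i$ leaves a width of at most
$$w/s+2\delta s(v_i+w)=\rho w+2\delta s\,v_i.$$
Since $\rho\le3/4$, induction gives $w\le B\rho^m+8\delta s\,v_i$ after $m$ sweeps. Hence $u_{i^*}w\le B\rho^m+8\delta s$, and summing over $i\ne i^*$ completes the proof. □

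By the argument of Section IV-A, Theorem 3 also holds with linear-time pruning.

## VI. Conclusion

The guarantee for Squeeze-u follows from two facts. Each question is a price list that brackets one weight, and pruning with a box costs at most $1+\epsilon$ times the sum of its side lengths. These facts give the exact worst-case error, justify linear-time pruning, and extend to users who make mistakes.

Two questions are left open here. (1) Is there an equally short route to Proposition 2 when the user may stop at any time? (2) What is the exact worst-case error of Squeeze-u2?
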